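# The Price of Quantizing before Pruning: From Block Formats to Arbitrary Quantizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks are often compressed by both sparsity and quantization. Harma et al. (2025) showed that, for max-scaled rounding and magnitude pruning, it is better to prune first. We ask how far a better quantizer can repair the opposite order, and we answer this exactly for i.i.d. weights under squared error. We give a formula for the fewest bits needed to store a tensor that was quantized, by any method, and then pruned. At high resolution, the excess over pruning first has a closed form. It vanishes only when the weights determine the mask, as in magnitude pruning. For a 2:4 mask that the quantizer cannot predict, it is 0.168 bit per surviving weight, or 26% more squared quantization error at equal storage. This is two thirds of what vector quantization gains over entropy-coded rounding. For Gaussian weights we also allow the pruned tensor to be quantized again, in any way. A penalty always remains, and reducing it to $\varepsilon$ takes $\Theta(\log(1/\varepsilon))$ extra bits per weight in the first quantizer.

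## 1 Introduction

Serving a large neural network requires storing and moving billions of weights. Quantization lowers this cost by shortening the description of each weight. The simplest formats round each element against a scale shared by a block. Stronger formats encode many weights jointly, using lattices or trellises (Tseng et al., 2024a;b). Sparsity lowers the cost by deleting weights, often in an N:M pattern that keeps $N$ weights in each group of $M$ (Mishra et al., 2021).

When both methods are used, one must come first. Harma et al. (2025) compared pruning first (S→Q) with quantizing first (Q→S), for max-scaled rounding and magnitude pruning. They found that Q→S suffers from *collisions*: rounding makes two weights equal, and the pruner may then delete the larger one. They bounded the resulting error from above and concluded that S→Q is the better order.

Their conclusion concerns one family of quantizers. It leaves open whether some other quantizer makes the order irrelevant. Such a quantizer would let a provider release one quantized checkpoint, which each user could then prune with their own data at no extra cost.

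In this paper, we show that no such quantizer exists, and we determine how close one can get. We remove collisions by giving both orders the same mask. A different obstacle remains. A good vector quantizer makes the quantized weights statistically dependent. After pruning, the survivors therefore still carry information about the deleted weights, and this information must be stored. Our contributions are the following.

- **The exact rate of Q→S.** We express the optimal storage over all quantizers as an optimization involving a single weight (Theorem 3.3). A shared header followed by one code per element is optimal.
- **A closed-form penalty.** We solve this optimization at high resolution (Theorem 3.5). For Gaussian weights we also give a lower bound at finite bit-widths (Theorem 3.6). To our knowledge, the penalty was previously known only to lie between 0 and 0.255 bit.
- **A lower bound with requantization.** For Gaussian weights, no second encoding of the pruned tensor removes the penalty. The penalty decays exponentially, and no faster, in the number of spare bits in the checkpoint (Theorems 3.8 and 3.9).

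## 2 Related work

**Quantization.** At high resolution, entropy-coded scalar rounding uses $\frac12\log_2(\pi e/6)\approx0.255$ bit per weight more than the best vector quantizer (Gish & Pierce, 1968). It can be pruned at no further cost, which gives the upper bound just mentioned. Lifar et al. (2026) and Harbuzova et al. (2026) study the rate–distortion limits of dense layers. The latter bound the price of a *decoder* that does not know the activation statistics. In our problem the *encoder* does not know the mask.

**Sparsity.** Magnitude pruning computes the mask from the weights alone. Other rules use curvature or activations (LeCun et al., 1989; Sun et al., 2024), so their masks depend on data that may be unavailable at quantization time.

**Combining sparsity and quantization.** The closest work is Harma et al. (2025). Kim et al. (2026) propose that the weaker perturbation should come first, and support this by experiments and by an analysis under structural assumptions. Zhang & Saab (2025) bound the error of a specific joint algorithm. Qin (2026) compares 2:4 sparsity with dense quantization at equal storage. These works do not bound the cost of an order over all quantizers.

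**Source coding.** A mask is distortion side information in the sense of Martinian et al. (2004), who place it at the encoder or the decoder. Here it arrives between the two. Ramaswamy et al. (2010) design codes for retrieving subsets of stored sources, building on the common and private descriptions of Gray & Wyner (1974).

Our problem is also an instance of the cascade network of Cuff et al. (2009). The achievability half of Theorem 3.3 is a continuous-alphabet version of their inner bound. Their outer bound gives no penalty in our setting. Our contributions are the converses and the closed-form solution. The converse of Theorem 3.3 uses the sum identity of Csiszár & Körner (1978) and the subset-entropy argument of Han (1978).

## 3 The price of quantizing first

The weights $\mathbf X=(X_1,\dots,X_n)$ are i.i.d., with a bounded density and finite variance. A mask is a vector $\mathbf B\in\{0,1\}^n$, and weight $i$ *survives* if $B_i=1$. We write $\odot$ for the entrywise product. The symbols $H$, $h$ and $I$ denote entropy, differential entropy and mutual information, in nats unless bits are named.

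**Definition 3.1 (Masks).** We consider two models.

- In an *independent mask*, the pairs $(X_i,B_i)$ are i.i.d. The survival probability $r(x)=\Pr(B_i=1\mid X_i=x)$ is continuous almost everywhere, and $\rho=\mathbb E\,r(X_i)\in(0,1)$.
- In a *uniform N:M mask*, with $0<N<M$ and $M\mid n$, each group of $M$ weights keeps a uniformly random $N$-subset. The subsets are independent of each other and of $\mathbf X$. Here $r\equiv\rho=N/M$.

A mask is *oblivious* if it is uniform N:M, or independent with constant $r$. In the latter case we set $M=1$.

Magnitude thresholding has $r(x)=\mathbf 1\{|x|>\tau\}$. Thresholding the scores $|X_i|a_i$, with i.i.d. saliencies $a_i$ independent of the weights, has $r(x)=\Pr(|x|a_i>\tau)$. We write $(X,B)$ for a copy of $(X_1,B_1)$. A subscript 1, as in $\mathbb E_1$ or $H_1$, means conditioning on $B=1$.

**Definition 3.2 (The two orders).** Let $\omega$ be a public random seed, independent of $(\mathbf X,\mathbf B)$. A Q→S quantizer is any measurable map $\mathbf Y=q(\mathbf X,\omega)\in\mathbb R^n$ whose range is countable for each $\omega$. An S→Q quantizer may also depend on $\mathbf B$. In both cases the compressed tensor is $\mathbf B\odot\mathbf Y$. Its *rate* and *distortion* per survivor are
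$$
\frac{H(\mathbf B\odot\mathbf Y\mid\mathbf B,\omega)}{\rho n}
\qquad\text{and}\qquad
\frac{\mathbb E\|\mathbf B\odot(\mathbf X-\mathbf Y)\|^2}{\rho n}.
$$
We let $R_{Q\to S}(D)$ and $R_{S\to Q}(D)$ be the infima of the rate over all $n$ and all quantizers with distortion at most $D$.

This definition covers block formats, lattices, trellises, random rotations and error feedback. The rate is a lower bound on the storage of the surviving values in any format. The cost of storing the mask and the error on the deleted weights are the same in both orders, so we omit them.

Given the mask, the survivors are i.i.d. Hence $R_{S\to Q}$ is Shannon's rate–distortion function of $X$ given $B=1$. For standard Gaussian weights and an oblivious mask, it equals $\frac12\log(1/D)$ for $0<D<1$.

### 3.1 Exact-rate analysis

Call $(U,Y)$ *admissible* if it is independent of $B$ given $X$, and the real variable $Y$ takes countably many values for each value of $U$.

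**Theorem 3.3.** *For both mask models and every $D>0$,*
$$
R_{Q\to S}(D)=\inf\Big\{\frac{I(X;U\mid B)}{\rho}+H_1(Y\mid U)\ :\ (U,Y)\text{ admissible},\ \mathbb E_1(X-Y)^2\le D\Big\}.\tag{1}
$$

All proofs are in Appendix A. The two terms in (1) describe a format. The first is a header, which is shared by the whole block and kept in full after pruning. The second is a separate code for each element, which is deleted with that element. The theorem says that no quantizer beats formats of this shape.

### 3.2 High-resolution analysis

Let $\varphi_v$ be the density of $\mathcal N(0,v)$, and let $\varphi=\varphi_1$.

**Definition 3.4 (Order penalty).** For $0<r\le1$,
$$
\gamma(r)=-\frac1r\log\ \sup_{\Delta>0}\ \Delta^{r-1}\int_{-\Delta/2}^{\Delta/2}\varphi(t)^r\,dt .\tag{2}
$$

We have $\gamma(1)=0$, and $0<\gamma(r)\le\frac12\log(\pi e/6)$ for $r<1$ (Lemma A.1).

**Theorem 3.5.** *For both mask models,*
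$$
\lim_{D\to0}\big[R_{Q\to S}(D)-R_{S\to Q}(D)\big]=\mathbb E_1\,\gamma(r(X)).
$$
*For an oblivious mask the limit is $\gamma(\rho)$, whatever the weight distribution. The limit is zero if and only if $r(X)\in\{0,1\}$ almost surely.*

In the optimal format, the header shifts the rounding grid of each element towards that element. The rounding error then follows a truncated Gaussian law instead of a uniform one. The lower bound shows that, once the header is fixed, no choice of scalar cells does better.

For Gaussian weights the penalty is already present at ordinary bit-widths.

**Theorem 3.6.** *For standard Gaussian weights, an oblivious mask and $0<D<1$,*
$$
R_{Q\to S}(D)-R_{S\to Q}(D)\ \ge\ \gamma(\rho)-\frac{D}{2\rho^2(1-D)^3}.
$$

### 3.3 Requantization analysis

So far, pruning has left the surviving values unchanged. We now let the user modify and encode them again. In this subsection the weights are standard Gaussian, the mask is oblivious, and $0<D<1$.

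**Definition 3.7 (Requantizing scheme).** A scheme consists of a checkpoint $C$ computed from $(\mathbf X,\omega)$, a message $W$ computed from $(C,\mathbf B,\omega)$, and an output $\hat{\mathbf Y}$ computed from $(W,\mathbf B,\omega)$. It has *guard rate* $K$ and *excess* $\varepsilon$ at distortion $D$ if
$$
\frac{H(C\mid\omega)}{n}\le\tfrac12\log\tfrac1D+K,\qquad
\frac{H(W\mid\mathbf B,\omega)}{\rho n}\le\tfrac12\log\tfrac1D+\varepsilon,\qquad
\frac{\mathbb E\|\mathbf B\odot(\mathbf X-\hat{\mathbf Y})\|^2}{\rho n}\le D .
$$
Let $\varepsilon^*(K,D)$ be the infimum of the excess over all $n$ and all such schemes.

**Theorem 3.8.** *There is an absolute constant $c>0$ such that, for every $K>0$,*
$$
\frac{c\,\rho(1-\rho)(1-D)^2}{M}\exp\Big(-\frac{24MK}{1-\rho}\Big)\ \le\ \varepsilon^*(K,D)\ \le\ -\tfrac12\log(1-e^{-2K}).
$$
*For a fixed mask model and fixed $D$, the guard rate needed for excess $\varepsilon\to0$ is therefore $\Theta(\log(1/\varepsilon))$.*

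The argument for Theorem 3.3 does not apply here, because each output coordinate may depend on the whole mask. Instead we modify the weights one at a time, reducing their variance given the checkpoint. Because some coordinates are deleted along the way, the modified survivors keep almost all of their entropy. Yet the same message describes them with smaller error, so it cannot have been optimal.

When the checkpoint is itself nearly optimal, the whole penalty remains.

**Theorem 3.9.** *For $0<K\le\frac12$ and $D\le\frac14$,*
$$
\varepsilon^*(K,D)\ \ge\ \gamma(\rho)-O\big(K^{1/3}\log(1/K)+D/\rho^2\big),
$$
*with an absolute implied constant.*

## 4 Numerical results

For $r<1$, the supremum in (2) is attained at the unique positive root of
$$
\Delta\,\varphi(\Delta/2)^r=(1-r)\int_{-\Delta/2}^{\Delta/2}\varphi(t)^r\,dt.
$$
Table 1 evaluates the penalty for common patterns. The last column is the ratio of the squared quantization errors of the two orders at equal rate.

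**Table 1: The high-resolution price of Q→S for oblivious masks.**

| Pattern | $\rho$ | Optimal $\Delta$ | Extra bits per survivor | Error ratio $e^{2\gamma(\rho)}$ |
|---|---|---|---|---|
| 3:4 | 0.75 | 4.47 | 0.106 | 1.16 |
| 2:4, 4:8, or 50% unstructured | 0.50 | 3.96 | **0.168** | **1.26** |
| 1:4, or 75% unstructured | 0.25 | 3.67 | 0.215 | 1.35 |
| Very sparse limit | $\to0$ | 3.46 | 0.255 | 1.42 |

For 2:4 sparsity, the optimal format spends 0.053 bit per original weight on its header. It improves on entropy-coded rounding by 0.087 bit per survivor, and no format improves on it by more.

As a finite-rate example, take Gaussian weights and $D=2^{-8}$. With a uniform 2:4 mask, S→Q needs 4 bits per survivor. By Theorem 3.6, every Q→S quantizer needs at least 4.156 bits, at every block length.

## 5 Discussion

The two mechanisms that penalize Q→S occur in different regimes. With magnitude pruning, an unrestricted quantizer can compute the mask itself and lose nothing. The collisions found by Harma et al. (2025) are thus a property of their quantizers. When the weights do not determine the mask, no quantizer avoids a loss.

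The values for N:M masks also hold for a worst-case pattern fixed independently of the weights and the seed. A quantizer that works for every pattern works for a uniform one, and our construction has the same guarantee for every pattern. The results also transfer to dot products with independent isotropic activations, whose mean squared error equals the squared error of the weights.

Our results concern storage and squared error for i.i.d. weights, and we make no claim about perplexity. Both orders use a mask computed from the unquantized weights. Masks whose randomness is shared across many rows, such as those from per-column activation norms, are covered only one row at a time. The header code is not efficient. Finally, the constants in the two exponents of Theorem 3.8 are far apart, and we do not know whether $e^{-2K}$ is the true decay.

## 6 Conclusion

We determined how far the quantize-first order can be improved by changing the quantizer. For an unpredictable 2:4 mask, its high-resolution price can be lowered from 0.255 to 0.168 bit per survivor and no further. For Gaussian weights, requantization can trade this price against the size of the checkpoint, but cannot remove it.

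## Appendix A: Proofs

We use three standard facts. Here $\mathrm{KL}$ denotes relative entropy.

- **(F1) Strong functional representation** (Li & El Gamal, 2018, Theorem 1). Let $X,U$ take values in Polish spaces, with $I=I(X;U)<\infty$. There is a seed $\zeta$ independent of $X$ such that $U$ can be realized as a function of $(X,\zeta)$. This function has countable range for each $\zeta$, and $H(U\mid\zeta)\le I+\log_2(I+1)+4$ when all quantities are in bits.
- **(F2) Gibbs' inequality.** For a probability law $\mu$ and $G\ge0$, we have $\mathbb E_P\log G\le\mathrm{KL}(P\|\mu)+\log\int G\,d\mu$.
- **(F3) Semicontinuity.** If $X^{(k)}\to X$ in $L^2$, then $\limsup h(X^{(k)})\le h(X)$. This follows from weak lower semicontinuity of $\mathrm{KL}(\cdot\|\mathcal N(0,1))$.

Shannon's lower bound, together with (F3) applied to the test channel that adds $\mathcal N(0,D)$ noise, gives
$$
R_{S\to Q}(D)=h_1(X)-\tfrac12\log(2\pi eD)+o(1)\qquad(D\to0).\tag{3}
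$$

### A.1 Proof of Theorem 3.3

**Lower bound for independent masks.** Take a Q→S quantizer with finite rate and distortion at most $D$. Put
$$
A_i=(B_i,B_iY_i),\qquad U_i=(\omega,A_{<i},X_{>i}),\qquad T_i=I(A_{\le i};X_{>i}\mid\omega).
$$
Each $T_i$ is finite, and $T_0=T_n=0$. Since $X_i$ is independent of $(\omega,X_{>i})$, the chain rule gives
$$
T_i-T_{i-1}=I(A_i;X_{>i}\mid A_{<i},\omega)-I(X_i;U_i).
$$
Also $H(A_i\mid A_{<i},\omega)=H(A_i\mid U_i)+I(A_i;X_{>i}\mid A_{<i},\omega)$. Summing over $i$ yields
$$
H(A_1,\dots,A_n\mid\omega)=\sum_i\big[I(X_i;U_i)+H(A_i\mid U_i)\big].
$$
The pair $(U_i,Y_i)$ is a function of $(\mathbf X,\omega,B_{<i})$, so it is independent of $B_i$ given $X_i$. In particular, $I(X_i;U_i)-I(B_i;U_i)=I(X_i;U_i\mid B_i)$. Subtracting $H(\mathbf B)=\sum_iH(B_i)$ from both sides gives
$$
H(\mathbf B\odot\mathbf Y\mid\mathbf B,\omega)=\sum_i\big[I(X_i;U_i\mid B_i)+\rho H(Y_i\mid U_i,B_i=1)\big].
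$$
Let $L$ be an independent uniform index, and set $(X,B,Y)=(X_L,B_L,Y_L)$ and $U=(L,U_L)$. This pair is admissible and has distortion at most $D$. Its cost in (1) equals the rate of the quantizer.

**Lower bound for N:M masks.** Each $H(Y_i\mid\omega)$ is finite, since each weight survives with positive probability. Fix one group and the set $S_0$ of survivors outside it. Let $F_k$ be the average of $H(\mathbf Y_{S_0\cup S}\mid\omega)$ over the $k$-subsets $S$ of the group.

The increment $F_{k+1}-F_k$ is the average entropy of one element of the group given $k$ others, $\mathbf Y_{S_0}$ and $\omega$. It is nonincreasing in $k$, so $F$ is concave. By Jensen's inequality, $F_N\ge\mathbb E F_{\mathrm{Bin}(M,\rho)}$.

Thus replacing the mask of this group by i.i.d. Bernoulli$(\rho)$ bits does not increase the rate. It leaves the distortion unchanged. Doing so for each group in turn reduces to the previous case.

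**Upper bound.** Fix an admissible pair of finite cost, so that $I(X;U)<\infty$. Apply (F1) to $n$ independent copies of $(X,U)$. This realizes $\mathbf U$ from $(\mathbf X,\zeta)$, with $H(\mathbf U\mid\zeta)\le nI(X;U)+O(\log n)$. Draw each $Y_i$ from its law given $(X_i,U_i)$ using a further independent seed, and let $\omega$ consist of all the seeds. The distortion is $\mathbb E_1(X-Y)^2$, and
$$
H(\mathbf B\odot\mathbf Y\mid\mathbf B,\omega)\le H(\mathbf U\mid\mathbf B,\zeta)+\rho nH_1(Y\mid U).
$$
Finally,
$$
H(\mathbf U\mid\mathbf B,\zeta)=H(\mathbf U\mid\zeta)-I(\mathbf U,\zeta;\mathbf B)\le H(\mathbf U\mid\zeta)-nI(U;B)\le nI(X;U\mid B)+O(\log n).
$$
For N:M masks the middle step holds because $I(U;B)=0$. Divide by $\rho n$ and let $n\to\infty$. ∎

### A.2 Two lemmas

**Lemma A.1.** *The function $\gamma$ is continuous on $(0,1]$. It satisfies $\gamma(1)=0$, and $0<\gamma(r)\le\frac12\log(\pi e/6)$ for $r<1$. For every $v>0$ and every integrable $w:\mathbb R\to[0,1]$,*
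$$
\int w\,\varphi_v^{\,r}\le e^{-r\gamma(r)}\Big(\int w\Big)^{1-r}.\tag{4}
$$

*Proof.* With $V$ uniform on $[-\frac12,\frac12]$, equation (2) reads
$$
e^{-\gamma(r)}=\sup_\Delta\ \Delta\,\big(\mathbb E\varphi(\Delta V)^r\big)^{1/r}.
$$
The expression is at most $\Delta\,\mathbb E\varphi(\Delta V)<1$, and for $r=1$ its supremum is 1. For $r<1$ it tends to zero as $\Delta\to0$ or $\Delta\to\infty$. The supremum is then attained, so $\gamma(r)>0$. Jensen's inequality at $\Delta=\sqrt{12}$ gives the upper bound.

A change of variables shows that
$$
\frac r2\log(2\pi r)-r\gamma(r)=\sup_{a>0}\Big[(r-1)\log a+\log\int_{-a/2}^{a/2}e^{-t^2/2}dt\Big].
$$
The right side is finite, convex and lower semicontinuous on $(0,1]$, hence continuous.

For fixed $\int w$, the left side of (4) is largest when $w$ is the indicator of a centered interval. Rescaling by $\sqrt v$ and applying (2) proves (4). ∎

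**Lemma A.2.** *Let $0<r\le1$ and let $\mu$ be a probability law on $\mathbb R$. Suppose that $k(x,y)>0$ satisfies*
$$
\int_Sk(x,y)\,\mu(dx)\le\mu(S)^{1-r}\quad\text{for all $y$ and all Borel sets $S$}.\tag{5}
$$
*If $Y$ is discrete given $U$ and $\log k(X,Y)$ is integrable, then*
$$
I(X;U)+\mathrm{KL}(P_X\|\mu)+rH(Y\mid U)\ge\mathbb E\log k(X,Y).
$$

*Proof.* Let $p(y\mid u)$ be the conditional mass function of $Y$, and put $G_u(x)=\sup_yp(y\mid u)^rk(x,y)$. First restrict the supremum to finitely many $y$, and partition the line into sets $S_y$ on which $y$ attains it. By (5) and Hölder's inequality, its integral is at most $\sum_yp(y\mid u)^r\mu(S_y)^{1-r}\le1$. Monotone convergence gives $\int G_u\,d\mu\le1$. By (F2),
$$
\mathbb E\log k(X,Y)-rH(Y\mid U)\le\mathbb E\log G_U(X)\le\mathbb E\,\mathrm{KL}(P_{X\mid U}\|\mu).
$$
The right side equals $I(X;U)+\mathrm{KL}(P_X\|\mu)$. ∎

Suppose that $X$ lies in an interval of length $\ell$. Take $\mu$ uniform on that interval and $k(x,y)=(e^{\gamma(r)}\ell\,\varphi_D(x-y))^r$. Then (4) implies (5), so
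$$
\frac{I(X;U)}r+H(Y\mid U)\ge\gamma(r)+\log\frac{\ell}{\sqrt{2\pi D}}-\frac{\mathbb E(X-Y)^2}{2D}-\frac{\log\ell-h(X)}r.\tag{6}
$$

### A.3 Proof of Theorem 3.5

**Lower bound.** Fix $\ell>0$ and $0<\eta<1$, and let $J=\lfloor X/\ell\rfloor$. Let $r_j$ be the larger of $\eta$ and the supremum of $r(x)$ on the cell $J=j$. Consider an admissible pair with distortion at most $D$.

On cell $j$ we have $1-r(x)\ge\frac{1-r_j}{r_j}r(x)$. The channel from $X$ to $U$ does not depend on $B$, and mutual information is nonnegative and concave in the input law. Therefore
$$
\Pr(J=j,B=0)\,I(X;U\mid J=j,B=0)\ge\frac{1-r_j}{r_j}\Pr(J=j,B=1)\,I_1(X;U\mid J=j).
$$
We also have
$$
I(X;U\mid B)\ge\rho I_1(J;U)+I(X;U\mid J,B),\qquad H_1(Y\mid U)=I_1(J;Y\mid U)+H_1(Y\mid U,J).
$$
Hence the cost in (1) is at least
$$
I_1(J;U,Y)+\sum_j{\Pr}_1(J=j)\Big[\frac{I_1(X;U\mid J=j)}{r_j}+H_1(Y\mid U,J=j)\Big].
$$
Put $\delta_\ell=\log\ell-h_1(X\mid J)=H_1(J)+\log\ell-h_1(X)\ge0$. Applying (6) in each cell bounds the cost from below by
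$$
h_1(X)-\tfrac12\log(2\pi eD)+\mathbb E_1\gamma(r_J)-H_1(J\mid Y)-\delta_\ell/\eta.\tag{7}
$$

First let $D\to0$. The event $E=\{\lfloor Y/\ell\rfloor\ne J\}$ satisfies
$$
{\Pr}_1(E)\le{\Pr}_1\big(\operatorname{dist}(X,\ell\mathbb Z)\le D^{1/4}\big)+\sqrt D\to0.
$$
Let $p_J$ be the mass function of $J$ given $B=1$. Finite variance implies $H_1(J)<\infty$. Hence, uniformly over the admissible pairs,
$$
H_1(J\mid Y)\le H_1(\mathbf 1_E)+\mathbb E_1\big[\mathbf 1_E\log(1/p_J(J))\big]\to0.
$$

Next let $\ell\to0$. The quantity $H_1(J)+\log\ell$ is the differential entropy of a uniform point in the cell of $X$, so $\delta_\ell\to0$ by (F3). Moreover $r_J\to\max(\eta,r(X))$ almost surely. Finally let $\eta\to0$. Since $\gamma$ is bounded and continuous, (3) and (7) give the lower bound.

**Upper bound.** For a symmetric density $f$ on $[-\frac12,\frac12]$ with variance $s^2$, define
$$
c_f(r)=-h(f)+\frac r2\log(2\pi es^2).
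$$
Take $f(t)\propto e^{-r\Delta^2t^2/2}$. With $V$ as in Lemma A.1, we have $-h(f)=-r\Delta^2s^2/2-\log\mathbb Ee^{-r\Delta^2V^2/2}$. The inequality $\log(e\Delta^2s^2)\le\Delta^2s^2$ then gives
$$
c_f(r)\le-\log\big(\Delta^r\,\mathbb E\varphi(\Delta V)^r\big).
$$
So $\inf_fc_f(r)\le r\gamma(r)$. This also holds at $r=0$, where we take $f$ uniform and read $r\gamma(r)$ as 0.

Fix $\eta>0$. By continuity and compactness of $[0,1]$, there are finitely many densities $f_j$, with variances $s_j^2$, and a measurable label $j(x)$ such that
$$
c_{f_{j(x)}}(r(x))\le r(x)\gamma(r(x))+\eta\quad\text{for all }x.
$$
Now let $J=j(X)$ and $\Delta_j=\sqrt D/s_j$. Given $X$, draw $T\sim f_J$ and put
$$
Y=X+\Delta_JT,\qquad U=Y/\Delta_J\bmod1.
$$
This pair is admissible and has distortion $D$. Since $h(U)\le0$,
$$
I(X;U\mid B)\le I(X;U)\le-\mathbb E\,h(f_J).
$$
Given $U$, the value of $Y$ is determined by $J$ and $\lfloor Y/\Delta_J\rfloor$. Let $X'=\Delta_J(\lfloor Y/\Delta_J\rfloor+V)$, with $V$ an independent uniform variable on $[-\frac12,\frac12]$. Then $|X'-X|=O(\sqrt D)$. Applying (F3) for each label gives
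$$
H_1(Y\mid U)\le H_1(J)+h_1(X'\mid J)-\mathbb E_1\log\Delta_J\le h_1(X)-\mathbb E_1\log\Delta_J+o(1).
$$
The cost in (1) is therefore at most
$$
h_1(X)-\tfrac12\log(2\pi eD)+\frac1\rho\,\mathbb E\,c_{f_J}(r(X))+o(1).
$$
The third term is at most $\mathbb E_1\gamma(r(X))+\eta/\rho$. Use (3) and let $\eta\to0$. The last claim of the theorem follows from Lemma A.1. ∎

### A.4 Proof of Theorem 3.6

Let $v=D/(1-D)$ and write $z=y/(1-D)$. We apply Lemma A.2 with $r=\rho$, $\mu=\mathcal N(0,1)$ and
$$
k(x,y)=\Big(\frac{e^{\gamma(\rho)}\varphi_v(x-z)}{\varphi(z)}\Big)^\rho e^{-vz^2/(2\rho)}.
$$
This function decreases in $|x-z|$, so it suffices to check (5) on intervals $S=[z-a,z+a]$. Put $w(t)=e^{-t^2/2}\mathbf 1\{|t|\le a\}$. Then
$$
\mu(S)=\varphi(z)\int w(t)\cosh(zt)\,dt\ge\varphi(z)\int w.
$$
The function $\cosh(zt)$ increases in $|t|$, and $w(t)$ decreases in $|t|$. They are therefore negatively correlated under $\mathcal N(0,v/\rho)$, whose density is proportional to $\varphi_v^\rho$. This gives
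$$
\int_S\varphi_v(x-z)^\rho\mu(dx)=\varphi(z)\int\cosh(zt)\,w(t)\,\varphi_v(t)^\rho dt\le\varphi(z)\,e^{vz^2/(2\rho)}\int w\,\varphi_v^\rho.
$$
By (4), $\int_Sk\,d\mu\le(\varphi(z)\int w)^{1-\rho}\le\mu(S)^{1-\rho}$, which is (5).

Take an admissible pair with distortion at most $D$. Since the mask is oblivious, $B$ is independent of $(X,U,Y)$. Replacing $Y$ by $\mathbb E[X\mid U,Y]$ increases neither the cost nor the distortion, so we may assume $\mathbb EY^2\le1$. We use the identity
$$
\frac{(x-z)^2}v-z^2=\frac{(x-y)^2}D-x^2-Dz^2.
$$
With Lemma A.2, it shows that the cost in (1) is at least
$$
\frac1\rho\,\mathbb E\log k(X,Y)\ge\gamma(\rho)-\tfrac12\log v-\frac{v/\rho^2-D}{2(1-D)^2}.
$$
The right side equals
$$
\tfrac12\log\tfrac1D+\gamma(\rho)-\frac D{2\rho^2(1-D)^3}+\frac12\Big[\log(1-D)+\frac D{(1-D)^2}\Big],
$$
and the bracket is nonnegative. ∎

### A.5 Proof of Theorem 3.8

The first lemma reweights a law so that its mean is unchanged and its variance falls.

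**Lemma A.3.** *Let $P$ have finite variance, and let $d=\mathrm{KL}(P\|\mathcal N(m,D))<\infty$. There is a function $\psi_P:\mathbb R\to[-1,1]$, depending measurably on $P$, such that*
$$
\int\psi_P\,dP=\int x\psi_P\,dP=0,\qquad G(P):=-\int x^2\psi_P\,dP\ge\frac{De^{-6d}}{6000}.
$$

*Proof.* The law $P$ has no atoms. Split it at its terciles $t_1<t_2$ into conditional laws $P_-,P_0,P_+$. Choose $a\in[0,1]$ so that $P_0$ and $aP_-+(1-a)P_+$ have the same mean. Let $\psi_P$ equal $-a$, $1$ and $-(1-a)$ on the three parts. The first two integrals then vanish.

Let $\delta(x)$ be the distance from $x$ to $\{t_1,t_2\}$, and let $s=\int\delta^2dP_0$. Then
$$
G(P)=\int(x-t_1)(t_2-x)\,\psi_P\,dP\ge s/3,
$$
because the integrand is nonnegative everywhere and at least $\delta^2$ on the middle part.

The average of the relative entropies of $P_-,P_0,P_+$ with respect to $\mathcal N(m,D)$ is $d+\log3$. So that of $P_0$ is at most $3d+3\log3$, and
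$$
h(P_0)\ge\tfrac12\log(2\pi D)-3d-3\log3.
$$
On the other hand $\int_{t_1}^{t_2}e^{-\delta^2/(2s)}dx\le\sqrt{2\pi s}$, so Gibbs' inequality gives $h(P_0)\le\frac12\log(2\pi es)$. Hence $s/3\ge De^{-6d}/(3^7e)$, and $3^7e<6000$. ∎

The second lemma shows that a chance of deletion absorbs the first-order cost of such a reweighting. Put $u=1-\rho$.

**Lemma A.4.** *Suppose that $|dQ/dP-1|\le\theta\le u/4$ and $d=\mathrm{KL}(P\|\nu)<\infty$. Then*
$$
\rho\,\mathrm{KL}(Q\|\nu)-d\le-\frac u2d+\frac{3\theta^2}u.
$$

*Proof.* Let $L=\log(dP/d\nu)$. Since $\log t\le t-1$, the mean under $P$ of the negative part of $L$ is at most the total variation distance between $P$ and $\nu$. Pinsker's inequality then gives $\mathbb E_P|L|\le d+\sqrt{2d}$. Hence
$$
\mathrm{KL}(Q\|\nu)=\mathrm{KL}(Q\|P)+\mathbb E_QL\le\theta^2+d+\theta\big(d+\sqrt{2d}\big).
$$
Now use $\theta d\le ud/4$ and $\theta\sqrt{2d}\le ud/4+2\theta^2/u$. ∎

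**Lower bound.** Fix a scheme with guard rate $K$ and excess $\varepsilon$, and let $\mathbf m=\mathbb E[\mathbf X\mid C,\omega]$. The mask is independent of $(\mathbf X,\omega)$, and $\hat{\mathbf Y}$ is a function of $(C,\mathbf B,\omega)$. Therefore
$$
\rho\,\mathbb E\|\mathbf X-\mathbf m\|^2+\mathbb E\|\mathbf B\odot(\mathbf m-\hat{\mathbf Y})\|^2=\mathbb E\|\mathbf B\odot(\mathbf X-\hat{\mathbf Y})\|^2\le\rho nD.\tag{8}
$$

*Step 1: modifying the weights.* Fix $0<\theta\le u/4$ and let $g=n/M$. Let $i(t)$ be the first index of group $t$. The bits $b_t=B_{i(t)}$ are i.i.d. Bernoulli$(\rho)$. Start from $\mathbf Z^0=\mathbf X$, and for $t=1,\dots,g$ do the following.

1. Let $U_t$ consist of $\omega$, $b_{<t}$ and all coordinates of $\mathbf Z^{t-1}$ other than $i(t)$.
2. Let $P_t$ be the law of $X_{i(t)}$ given $(C,U_t)$. Using fresh randomness, draw $A_t$ from $(1+\theta\psi_{P_t})P_t$.
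3. Form $\mathbf Z^t$ by replacing coordinate $i(t)$ with $A_t$ if $b_t=1$, and by deleting it if $b_t=0$.

The tuple $(X_{i(t)},A_t,C,U_t)$ is independent of $b_t$. Given $b_{<t}$, it is independent of all of $\mathbf B$.

*Step 2: two potentials.* With the Gaussian laws restricted to the undeleted coordinates, define
$$
\Phi_t=\mathbb E\,\mathrm{KL}\big(P_{\mathbf Z^t\mid\omega,b_{\le t}}\,\big\|\,\mathcal N(0,I)\big),\qquad
\Psi_t=\mathbb E\,\mathrm{KL}\big(P_{\mathbf Z^t\mid C,\omega,b_{\le t}}\,\big\|\,\mathcal N(\mathbf m,DI)\big).
$$
We have $\Phi_0=0$. By (8) and $I(\mathbf X;C,\omega)=H(C\mid\omega)$,
$$
\Psi_0\le-h(\mathbf X\mid C,\omega)+\tfrac n2\log(2\pi eD)\le nK.
$$
Let $d_t=\mathbb E\,\mathrm{KL}(P_t\|\mathcal N(m_{i(t)},D))$. Expand each potential by the chain rule, with coordinate $i(t)$ last. Step $t$ changes only this last term. It replaces the conditional law of $X_{i(t)}$ by that of $A_t$, and it keeps the term with probability $\rho$.

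Given $(C,U_t)$, the ratio of these two laws lies in $[1-\theta,1+\theta]$. Averaging over $C$ shows that the same holds given $U_t$ alone. Lemma A.4 therefore yields
$$
\Phi_t-\Phi_{t-1}\le\frac{3\theta^2}u,\qquad\Psi_t-\Psi_{t-1}\le-\frac u2d_t+\frac{3\theta^2}u.
$$
By induction $d_t\le\Psi_{t-1}<\infty$, so Lemma A.3 applies almost surely at every step. Summing over $t$ and using $\Psi_g\ge0$ gives
$$
\Phi_g\le\frac{3g\theta^2}u,\qquad\frac1g\sum_td_t\le\frac{2MK}u+\frac38.\tag{9}
$$

*Step 3: the error falls.* Put $\lambda=e^{-12MK/u}/60000$. Lemma A.3, Jensen's inequality and (9) give
$$
\xi:=\frac\theta n\sum_t\mathbb E\,G(P_t)\ge\frac{\theta\lambda D}M.
$$
Let $\mathbf Z$ be the restriction of $\mathbf Z^g$ to the survivors of $\mathbf B$. Given $(C,U_t,\mathbf B)$, the variables $A_t$ and $X_{i(t)}$ have the same mean, and the second moment of $A_t$ is smaller by $\theta G(P_t)$. This conditioning also fixes $\hat{\mathbf Y}$. Since $b_t$ is independent of $P_t$, summing over the survivors gives
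$$
\mathbb E\|\mathbf Z\|^2=\rho n(1-\xi),\qquad\mathbb E\sum_{i:B_i=1}(Z_i-\hat Y_i)^2\le\rho n(D-\xi).\tag{10}
$$

*Step 4: comparing entropies.* Given $\omega$, the law of $\mathbf Z^g$ depends on $\mathbf B$ only through $b_{\le g}$. Deleting coordinates does not increase relative entropy. So the first part of (10) implies
$$
h(\mathbf Z\mid\mathbf B,\omega)\ge\frac{\rho n}2\big[\log(2\pi e)-\xi\big]-\Phi_g.
$$
Given $(W,\mathbf B,\omega)$, compare $\mathbf Z$ with $\mathcal N(\hat{\mathbf Y},DI)$ on the survivors. The second part of (10) implies
$$
h(\mathbf Z\mid\mathbf B,\omega)\le H(W\mid\mathbf B,\omega)+\frac{\rho n}2\Big[\log(2\pi eD)-\frac\xi D\Big].
$$
Combining these two bounds with (9),
$$
\varepsilon\ge\frac{\xi(1-D)}{2D}-\frac{\Phi_g}{\rho n}\ge\frac1M\Big[\frac{\theta\lambda(1-D)}2-\frac{3\theta^2}{\rho u}\Big].
$$
Choose $\theta=\rho u\lambda(1-D)/12$, which is at most $u/4$. Then $\varepsilon\ge\rho u\lambda^2(1-D)^2/(48M)$, as claimed.

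**Upper bound.** Fix $0<K'<K$. Let $v=D/(1-D)$, and define $s$ by $1+1/s=e^{2K'}/D$. Then $s/v\le e^{-2K'}$.

Use (F1) to realize a checkpoint equal to $\mathbf X$ plus independent $\mathcal N(0,sI)$ noise. Its rate per weight is at most $\frac12\log(1/D)+K'+o(1)$.

For each mask, use (F1) with a new seed to add independent $\mathcal N(0,v-s)$ noise to each survivor of the checkpoint, and call the result $W$. Its rate per survivor is at most
$$
\tfrac12\log\frac{1+v}{v-s}+o(1)=\tfrac12\log\tfrac1D-\tfrac12\log(1-s/v)+o(1).
$$
The output $W/(1+v)$ has distortion $v/(1+v)=D$. Let $n\to\infty$ and then $K'\to K$. ∎

### A.6 Proof of Theorem 3.9

Fix a scheme and define $\mathbf m$ as above. Shannon's lower bound gives $\mathbb E\|\mathbf X-\mathbf m\|^2\ge nDe^{-2K}$. By (8),
$$
\mathbb E\|\mathbf B\odot(\mathbf m-\hat{\mathbf Y})\|^2\le2KD\rho n.
$$
We turn the scheme into a Q→S quantizer. Let $\tau=K^{1/3}$ and $\Delta=\sqrt{\tau D}$. Add independent uniform variables $V_i\in[-\frac12,\frac12]$ to the seed, and set
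$$
Y_i=\Delta\big(\lfloor m_i/\Delta+V_i\rceil-V_i\big),
$$
where $\lfloor\cdot\rceil$ rounds to the nearest integer. The error $Y_i-m_i$ is uniform on $[-\Delta/2,\Delta/2]$ and independent of $(\mathbf X,\omega)$. Hence this quantizer has distortion at most $D+\Delta^2/12\le D(1+\tau)$.

Given the mask and the seed, the survivors of $\mathbf Y$ are determined by $W$ and the integers
$$
k_i=\lfloor m_i/\Delta+V_i\rceil-\lfloor\hat Y_i/\Delta+V_i\rceil\qquad(B_i=1).
$$
Averaged over $V_i$, the value $|k_i|$ equals $|m_i-\hat Y_i|/\Delta$. By the Cauchy–Schwarz inequality, $\mathbb E\sum_iB_i|k_i|\le\sqrt2\,\tau\rho n$.

Code each $k_i$ with the distribution proportional to $\tau^{|k|}$. The cost per survivor is at most
$$
\log\frac{1+\tau}{1-\tau}+\sqrt2\,\tau\log\frac1\tau=O\big(K^{1/3}\log(1/K)\big).
$$
Thus
$$
R_{Q\to S}\big(D(1+\tau)\big)\le\tfrac12\log\tfrac1D+\varepsilon+O\big(K^{1/3}\log(1/K)\big).
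$$
Since $D(1+\tau)\le\frac12$, Theorem 3.6 bounds the left side from below by $\frac12\log(1/D)-\tau/2+\gamma(\rho)-O(D/\rho^2)$. The claim follows. ∎
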